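# LOW-RANK ROOTS-OF-UNITY TARGETS ARE PIECEWISE MODULAR ADDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polynomial network with learned embeddings outputs a matrix whose rank is bounded independently of its width. We describe the modular tasks that pass this rank test. Let $f$ be any finite table with values in $\mathbb Z_m$, let $\omega=e^{2\pi i/m}$, and let the target matrix $\omega^f$ have rank $r$. For prime $m$ there is a random table of the form $g(a)+h(b)$ that equals $f$ at each input with probability at least $1/r$, and this bound is optimal as $m$ grows. For every $m$, a list of $O(r^2\log^3 2r)$ such tables covers $f$. Moreover, $O(\sqrt r\log 2r)$ binary questions, each about one input, lead to a rectangle on which $f$ has this form. This extends Lovett's bound from Boolean matrices to all moduli. None of these bounds depends on the modulus or on the size of the table. For the two-layer network with activation $z^k$, $k\ge2$, width at least $k+1$ and learned scalar embeddings, a task with more than $2k^2$ distinct rows and more than $2k^2$ distinct columns is representable exactly when it is a single addition. Our method also bounds the number of non-degenerate solutions of an $n$-term linear equation in roots of unity by $n^{(2+o(1))n}$. This improves Evertse's bound $n^{3n^2}$ and is optimal up to a factor of two in the exponent. The statements about networks concern exact representation, and not approximate fits or training dynamics.

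## 1 INTRODUCTION

The known exact solutions of grokking tasks on modular arithmetic share one mechanism: embed each input as a phase and multiply the phases (Gromov, 2023; Nanda et al., 2023). With the label $c$ encoded as $\omega^c$, this mechanism computes the tables $g(a)+h(b)$. We ask what else a small network can compute exactly.

Anonymous (2026) reaches this question through a holomorphic network of degree $k$. With learned embeddings, that paper shows that $\operatorname{rank}\omega^f\le k+1$ is necessary for representability and that rank one is sufficient. It also shows that generic complex matrices of intermediate rank are unreachable. A generic matrix is not a task, however, because the entries of a task are roots of unity. In its experiments the network learns 38 of 39 tasks, and all 38 have the form $g(a)+h(b)$.

**The classification problem.** One way to build a low-rank task is to cut the table into a few rectangles and run a different addition on each. The problem is to decide whether every low-rank task arises in this way, and at what cost. The usual tools for low-rank Boolean matrices do not apply directly. The modulus may be arbitrarily large compared with the rank, distinct entries may be arbitrarily close, and even a rank-one table may have arbitrarily many distinct rows.

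Our starting point is that an exact fit at one frequency gives exact fits at many. Galois conjugation shows that $\omega^{tf}$ has the same rank for every $t$ coprime to $m$. We choose one distribution on the rows that is well conditioned on average over all these matrices. A Fourier transform in $t$ then turns linear relations between rows into additive relations between labels.

**Contributions.** Write $r=\operatorname{rank}\omega^f$.

- **A sharp prediction theorem.** One random addition is correct at each input with probability at least $1/r$ for prime moduli, and $\Omega(1/(r\log2r))$ for all moduli (Theorem 3).
- **A structure theorem with polynomial bounds.** Every entry of $f$ is given by one of $O(r^2\log^32r)$ fixed additions (Theorem 6).
- **A two-sided classification.** The number of binary questions needed to reach an additive rectangle lies between $\log_2r$ and $O(\sqrt r\log2r)$ (Theorem 7).
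- **An exact criterion for scalar embeddings.** Apart from tables with at most $2k^2$ distinct rows or columns, the degree-$k$ network represents only additions (Corollary 10).
- **Linear equations in roots of unity.** The logarithm of the maximal number of non-degenerate solutions of an $n$-term equation has order $n\log n$ (Theorem 11).

## 2 Setup

**Tasks.** Let $A,B$ be non-empty finite sets, $m\ge2$ and $\omega=e^{2\pi i/m}$. A *task* is any function $f:A\times B\to\mathbb Z_m$. Its *rank* is the complex rank of the matrix $\omega^f=(\omega^{f(a,b)})$. An *addition* is a task $g(a)+h(b)$, with $g$ and $h$ arbitrary functions. A *rectangle* is a set $A'\times B'$, and it is *additive* if $f$ agrees with an addition on it.

A non-empty rectangle is additive exactly when $\omega^f$ has rank one on it. Indeed, both conditions say that
$$f(a,b)=f(a,b_0)+f(a_0,b)-f(a_0,b_0)\tag{1}$$
throughout the rectangle, for a fixed point $(a_0,b_0)$ in it. Subtracting an addition from $f$ rescales the rows and columns of $\omega^f$ and so preserves the rank.

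**Networks.** A *network of dimension $d$ and degree $k$* computes $\hat y(a,b)=P(e_1(a),e_2(b))$. The embeddings $e_1,e_2$ are arbitrary maps into $\mathbb C^d$, and $P$ is a polynomial of degree at most $k\ge1$ in each of its two arguments. This covers polynomial activations at any width and depth. The network *represents* $f$ if $\hat y=\omega^f$ on all of $A\times B$. The learned-embedding model of Anonymous (2026) has $d=1$ and
$$P(x,y)=\sum_{j=1}^Hv_j(W_{1j}x+W_{2j}y)^k.\tag{2}$$

**Proposition 1.** *A task represented in dimension $d$ and degree $k$ has rank at most $\binom{d+k}{k}$. Conversely, a task of rank $r$ is represented in dimension $r$ by a two-layer network with activation $z^2$.*

*Proof.* Expand $P$ in the monomials of its first argument. Each monomial contributes a matrix of rank at most one. For the converse, write $\omega^{f(a,b)}=\sum_{j\le r}e_1(a)_je_2(b)_j$ and use $4xy=(x+y)^2-(x-y)^2$. □

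**Conjugate targets.** For a unit $t\in\mathbb Z_m^\times$, the automorphism $\sigma_t$ of $\mathbb Q(\omega)$ sends $\omega$ to $\omega^t$. It preserves the vanishing of minors, so
$$\operatorname{rank}\omega^{tf}=\operatorname{rank}\omega^f\qquad(t\in\mathbb Z_m^\times).\tag{3}$$

Throughout, $\mathbb E_t$ is a uniform average. The constants $c$ and $C$, and all implied constants, are positive and absolute.

## 3 A Common Design and the Prediction Theorem

The first tool expresses every row of each matrix in a family through one distribution on rows, with small coefficients. It is the Kiefer–Wolfowitz argument applied to an average of log-determinants.

**Lemma 2.** *(i) Let $(M_t)$ be a finite family of nonzero complex $A\times B$ matrices with mean rank $\bar r$. There are a probability distribution $\nu$ on $A$ and kernels $K_t$ such that, for all $t,a,b$,*
$$M_t(a,b)=\sum_{a'}\nu(a')K_t(a,a')M_t(a',b),\qquad \mathbb E_t\sum_{a'}\nu(a')|K_t(a,a')|^2\le\bar r.$$
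*(ii) A matrix of rank $r$ with entries of modulus one factors as $M(a,b)=y_b^\dagger x_a$, with $x_a,y_b\in\mathbb C^r$, $\|x_a\|^2\le r$ and $\|y_b\|=1$. (Proof: Appendix A.1.)*

**Theorem 3.** *Let $f$ have rank $r$. There is a probability distribution on additions $g+h$ such that, for every $(a,b)\in A\times B$,*
$$\Pr\big[g(a)+h(b)=f(a,b)\big]\ \ge\ \begin{cases}1/r&\text{if $m$ is prime,}\\[2pt] c/(r\log2r)&\text{for every $m$.}\end{cases}$$

*Proof for prime $m$.* Apply Lemma 2(i) to $M_t=\omega^{tf}$, with $t$ ranging over all of $\mathbb Z_m$. The matrix $M_0$ has rank one, so (3) gives $\bar r\le r$. For $\Delta\in\mathbb Z_m$ put
$$\kappa(a,a',\Delta)=\mathbb E_t\,K_t(a,a')\,\omega^{-t\Delta},\qquad w(a,a')=\mathbb E_t|K_t(a,a')|^2.$$
Multiply the identity of Lemma 2 by $\omega^{-tf(a,b)}$ and average over $t$. For every $a,b$ we obtain
$$\sum_{a'}\nu(a')\,\kappa\big(a,a',f(a,b)-f(a',b)\big)=1,\qquad\sum_{a'}\nu(a')\,w(a,a')\le r.\tag{4}$$
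Parseval's identity gives $\sum_\Delta|\kappa(a,a',\Delta)|^2=w(a,a')$.

Draw $a'$ from $\nu$ and set $h(b)=f(a',b)$. For each $a$, choose $g(a)=\Delta$ with probability $|\kappa(a,a',\Delta)|^2/w(a,a')$, and arbitrarily if $w(a,a')=0$. Terms with $w=0$ contribute nothing to (4), and we omit them. By Cauchy–Schwarz and (4), the probability of success at $(a,b)$ is at least
$$\sum_{a'}\nu(a')\frac{|\kappa(a,a',f(a,b)-f(a',b))|^2}{w(a,a')}\ \ge\ \frac1{\sum_{a'}\nu(a')w(a,a')}\ \ge\ \frac1r.\qquad\square$$

The guarantee holds at each input separately. For prime $m$ it follows that on any training set, however chosen and weighted, some single addition gets at least a $1/r$ fraction of the labels right.

**Remark 4.** The bound $1/r$ cannot be improved uniformly in the prime. Take $m=p\ge r$ and $f(a,b)=ab$ on $\{0,\dots,r-1\}\times\mathbb Z_p$. The rows are distinct characters, so the rank is $r$. Suppose an addition is correct $n_b$ times in column $b$. It is correct in both rows $a\ne a'$ only if $(a-a')b=g(a)-g(a')$, which determines $b$. Hence
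$$\sum_bn_b\le p+\sum_b\binom{n_b}2\le p+\binom r2 .$$
Every addition is therefore correct on at most a fraction $\frac1r+\frac{r-1}{2p}$ of this table.

For composite $m$, equation (3) supplies only the units, on which the functions $t\mapsto\omega^{t\Delta}$ are not orthogonal. The next lemma replaces Parseval's identity with a loss that does not depend on $m$. For $\alpha:\mathbb Z_m^\times\to\mathbb C$, with averages taken over units, write
$$\hat\alpha(\Delta)=\mathbb E_t\,\alpha(t)\omega^{-t\Delta},\qquad\|\alpha\|^2=\mathbb E_t|\alpha(t)|^2,$$
$$\operatorname{Spec}_L(\alpha)=\{\Delta\in\mathbb Z_m:|\hat\alpha(\Delta)|^2\ge\|\alpha\|^2/L\},$$
with the convention $\operatorname{Spec}_L(0)=\varnothing$.

**Lemma 5.** *For every $m$, $\alpha$ and $L\ge1$,*
$$|\operatorname{Spec}_L(\alpha)|\le CL\log2L,\qquad\sum_{\Delta\in\operatorname{Spec}_L(\alpha)}|\hat\alpha(\Delta)|^2\le C\log(2L)\,\|\alpha\|^2.$$
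*(Proof: Appendix A.2.)*

Appendix A.3 uses this lemma to complete the proof of Theorem 3.

## 4 The Structure of a Low-Rank Task

### 4.1 A short list of additions

For prime $m$, independent draws from Theorem 3 and a union bound cover the table with at most $1+r\log(|A||B|)$ additions. The dependence on the size of the table can be removed.

**Theorem 6.** *For every modulus and every task $f$ of rank $r$, there are $s=O(r^2\log^32r)$ additions $g_j+h_j$ such that*
$$f(a,b)\in\{g_1(a)+h_1(b),\ \dots,\ g_s(a)+h_s(b)\}\qquad\text{for all }(a,b).$$
*(Proof: Appendix A.4.)*

Remark 4 with large $p$ shows that $r$ additions can be necessary. The worst-case length of the list is therefore polynomial in the rank, with exponent between one and two.

### 4.2 Selecting the addition

A short list does not imply low rank, because the rule that selects from the list may be complicated. To obtain a two-sided statement, consider binary decision trees in which each node asks an arbitrary question about $a$ alone or about $b$ alone. The inputs reaching a leaf form a rectangle. Let $D(f)$ be the least depth of such a tree whose leaves are all additive.

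**Theorem 7.** *For every modulus and every task $f$ of rank $r$,*
$$\log_2r\ \le\ D(f)\ \le\ C\sqrt r\log2r.$$
*(Proof: Appendix A.5.)*

Together with Proposition 1, this classifies families of tasks with arbitrary moduli and table sizes. Such a family is representable in bounded dimension and bounded degree if and only if $D(f)$ is bounded on it.

**Remark 8.** Theorem 7 contains the Boolean case at every modulus. If $f$ is a $0/1$ matrix of real rank $\rho$, then $\omega^f=1+(\omega-1)f$ has rank at most $\rho+1$. By (1), two more questions at a leaf determine $f(a,b)$. The deterministic communication complexity of $f$ is thus at most $D(f)+2$, which recovers the bound of Lovett (2016). A polylogarithmic upper bound in Theorem 7 would prove the log-rank conjecture.

### 4.3 Low-dimensional embeddings

When the embedding dimension is small, a geometric argument gives a grid of rank-one blocks. It allows arbitrary labels on the unit circle, so it also applies when the phases encoding the labels are learned.

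**Theorem 9.** *Suppose a network of dimension $d$ and degree $k$ satisfies $|\hat y(a,b)|=1$ for all $(a,b)$. Then $A$ and $B$ can each be partitioned into at most $(2k)^{2d}$ classes so that $\hat y$ has rank one on every product of classes. If $d=1$ and $\hat y$ has more than $2k^2$ distinct rows and more than $2k^2$ distinct columns, then $\hat y$ itself has rank one. (Proof: Appendix A.6.)*

**Corollary 10.** *Let $k\ge2$ and $H\ge k+1$, and let $f$ have more than $2k^2$ distinct rows and more than $2k^2$ distinct columns. The network (2) with learned scalar embeddings represents $f$ if and only if $f$ is an addition.*

*Proof.* Necessity is Theorem 9. Sufficiency is the construction of Anonymous (2026, Proposition 1 and Corollary B.2). Width $k+1$ realises every homogeneous polynomial of degree $k$ in two variables. Take $P=xy^{k-1}$, $e_1(a)=\omega^{g(a)}$, and $e_2(b)$ any $(k-1)$-th root of $\omega^{h(b)}$. □

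At the experimental parameters of that paper, $m=97$ and $k\le6$, the corollary decides every task with more than 72 distinct rows and more than 72 distinct columns. This includes every Latin square of order 97.

## 5 Linear Equations in Roots of Unity

A linear dependence among the rows of $\omega^f$ is an equation
$$c_1\zeta_1+\dots+c_n\zeta_n=0,\qquad c_i\in\mathbb C\setminus\{0\},\tag{5}$$
that every column solves in roots of unity. Our method applies to a single such equation. A solution is *non-degenerate* if no non-empty proper subsum vanishes. Let $N(n)$ be the supremum, over all coefficients, of the number of non-degenerate solutions in roots of unity of arbitrary order, counted up to a common factor. Evertse (1999) proved $N(n)\le n^{3n^2}$, which is the best earlier bound we know of.

**Theorem 11.** *For $n\ge2$ one has $N(n)\le(n!)^2(C\log n)^n$. As $n\to\infty$,*
$$(1-o(1))\,n\log n\ \le\ \log N(n)\ \le\ (2+o(1))\,n\log n.$$

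*Proof sketch.* Average the squared modulus of (5) over Galois conjugates. Off-diagonal terms must cancel the diagonal, so some ratio $\zeta_j/\zeta_i$ lies in a short list that depends only on the coefficients and on a common order of the solutions. Fixing that ratio merges two terms, at a cost of $O(n^2\log n)$. The full argument is in Appendix A.7. □

## 6 Related Work

**Grokking and representability.** Power et al. (2022) observed that some modular tasks grok and others do not. Doshi et al. (2024) hypothesise that networks learn the polynomial tasks of the form $h(g_1(a)+g_2(b))$. Their setting has one-hot labels and concerns training, so our results neither prove nor refute that hypothesis. Kam et al. (2026) and Anonymous (2026) characterise the tasks that the holomorphic network represents under a fixed encoding. We start from the rank obstruction for learned embeddings and treat arbitrary tables.

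**Low-rank matrices.** For Boolean matrices, Lovett (2016) bounded communication by $O(\sqrt r\log r)$, and Sudakov and Tomon (2023) removed the logarithm. The proof of Theorem 7 uses the hyperplane rounding of Rothvoß (2014), the cleaning step of Gavinsky and Lovett (2014), and the rank halving of Nisan and Wigderson (1995). The new inputs are Theorem 3, which supplies a dense level set, and the Galois average, which separates that level set from the other values. Alon and Solymosi (2021) use the subspace theorem to prove rank lower bounds for matrices whose off-diagonal entries lie in a multiplicative group. An older analogue of our conclusion is the theorem of Beurling and Helson (1953), in which control of all powers of a unimodular function forces its phase to be affine.

**Roots of unity.** Mann (1965) and Conway and Jones (1976) treated (5) with rational coefficients. Schlickewei (1996) obtained a bound uniform in the coefficients, which Evertse (1999) improved. Averaging squared moduli over conjugates is a classical device, used for example by Cassels (1969).

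**Other borrowed tools.** Lemma 2 follows Kiefer and Wolfowitz (1960), with the averaged criterion of Läuter (1974). Rounding from a random pivot row resembles propagation rounding for unique games (Arora et al., 2008). Appendix A.4 uses the determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). Theorem 9 rests on the unit theorem of Rosenlicht (1961). Treating conjugate variables as independent, in order to count unimodular points, also appears in Pakovich and Shparlinski (2020).

## 7 Discussion

With roots-of-unity labels, the tasks that polynomial networks of bounded dimension and degree represent exactly are those built from boundedly many additions on rectangles. Neither width nor a larger modulus creates another kind of exact solution. For scalar embeddings and tables with many distinct rows and columns, only a single addition is possible.

Exactness is essential to the method, because Galois conjugation does not preserve small errors. We prove nothing about small positive loss, decoded accuracy, or whether training finds a representation that exists.

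Three quantitative questions remain open here. We do not know whether the list in Theorem 6 can have near-linear length. We do not know whether the Boolean log-rank conjecture would imply a polylogarithmic bound on $D(f)$ for all moduli. Theorem 11 leaves a factor of two in the exponent.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

N. Alon, J. Solymosi. Rank of matrices with entries from a multiplicative group. arXiv:2109.00618, 2021.

Anonymous. Representability decides whether grokking can occur. Submission to ICLR 2027, 2026.

S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, N. Vishnoi. Unique games on expanding constraint graphs are easy. *STOC*, 2008.

A. Beurling, H. Helson. Fourier–Stieltjes transforms with bounded powers. *Math. Scand.* 1, 1953.

J. W. S. Cassels. On a conjecture of R. M. Robinson about sums of roots of unity. *J. Reine Angew. Math.* 238, 1969.

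J. H. Conway, A. J. Jones. Trigonometric diophantine equations. *Acta Arith.* 30, 1976.

D. Doshi, T. He, A. Das, A. Gromov. Grokking modular polynomials. arXiv:2406.03495, 2024.

J.-H. Evertse. The number of solutions of linear equations in roots of unity. *Acta Arith.* 89, 1999.

D. Gavinsky, S. Lovett. En route to the log-rank conjecture. *ICALP*, 2014.

A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.

D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.

C.-F. Kam, X. Cadet, M. Bessafi, F. Cadet. Algebraic representability as the limiting regime of grokking. arXiv:2607.13749, 2026.

J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.

E. Läuter. Experimental design in a class of models. *Math. Operationsforsch. Statist.* 5, 1974.

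S. Lovett. Communication is bounded by root of rank. *J. ACM* 63, 2016.

H. B. Mann. On linear relations between roots of unity. *Mathematika* 12, 1965.

N. Nanda, L. Chan, T. Lieberum, J. Smith, J. Steinhardt. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.

N. Nisan, A. Wigderson. On rank vs. communication complexity. *Combinatorica* 15, 1995.

F. Pakovich, I. Shparlinski. Level curves of rational functions and unimodular points on rational curves. *Proc. Amer. Math. Soc.* 148, 2020.

A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.

M. Rosenlicht. Toroidal algebraic groups. *Proc. Amer. Math. Soc.* 12, 1961.

T. Rothvoß. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366, 2014.

H. P. Schlickewei. Equations in roots of unity. *Acta Arith.* 76, 1996.

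B. Sudakov, I. Tomon. Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524, 2023.

## A Proofs

From Appendix A.2 onward, $t$ ranges over $\mathbb Z_m^\times$.

### A.1 Lemma 2

(i) Write $M_t(a,b)=y_{t,b}^\dagger x_{t,a}$, where the vectors $x_{t,a}$ span $\mathbb C^{r_t}$ and $r_t=\operatorname{rank}M_t$. For a distribution $\nu$ on $A$ put
$$\Sigma_t=\sum_a\nu(a)\,x_{t,a}x_{t,a}^\dagger .$$
Choose $\nu$ to maximise $\prod_t\det\Sigma_t$. The product is positive for the uniform distribution, so every $\Sigma_t$ is invertible at the maximiser.

Move $\nu$ toward the point mass at $a$. The derivative of $\mathbb E_t\log\det\Sigma_t$ in this direction cannot be positive, so
$$\mathbb E_t\big[x_{t,a}^\dagger\Sigma_t^{-1}x_{t,a}-r_t\big]\le0.$$
Set $K_t(a,a')=x_{t,a'}^\dagger\Sigma_t^{-1}x_{t,a}$. Then
$$\sum_{a'}\nu(a')K_t(a,a')\,x_{t,a'}=x_{t,a},\qquad\sum_{a'}\nu(a')|K_t(a,a')|^2=x_{t,a}^\dagger\Sigma_t^{-1}x_{t,a}.$$
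These give both claims.

(ii) Apply this construction to the single matrix $M$. Replace $x_a$ by $\Sigma^{-1/2}x_a$ and $y_b$ by $\Sigma^{1/2}y_b$. The new squared norms are $x_a^\dagger\Sigma^{-1}x_a\le r$ and $y_b^\dagger\Sigma y_b=\sum_a\nu(a)|M(a,b)|^2=1$. □

### A.2 Lemma 5

If $x\in\mathbb Z_m$ has additive order $q$, then $\omega^{tx}$ is uniformly distributed on the primitive $q$-th roots of unity. Hence
$$R(x):=\mathbb E_t\,\omega^{tx}=\mu(q)/\varphi(q),\tag{6}$$
where $\mu$ is the Möbius function and $\varphi$ is Euler's function. In particular $R(0)=1$, and $R(x)\le\frac12$ for $x\ne0$.

Let $E\subseteq\mathbb Z_m$ have $s\ge1$ elements. The Gram matrix of the functions $t\mapsto\omega^{t\Delta}$, $\Delta\in E$, is $G=(R(\Delta-\Delta'))$. By duality,
$$\sum_{\Delta\in E}|\hat\alpha(\Delta)|^2\le\|G\|_{\rm op}\|\alpha\|^2.$$

Let $Q$ be the product of the primes at most $s$ that divide $m$, and let $\Gamma\subseteq\mathbb Z_m$ be the subgroup of order $Q$. Write $G=G_1+G_2$, where $G_1$ keeps the entries with $\Delta-\Delta'\in\Gamma$.

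If $x\notin\Gamma$, its order either is not squarefree or has a prime factor greater than $s$. In both cases $|R(x)|\le1/s$. Thus $\|G_2\|_{\rm op}\le1$.

The matrix $G_1$ is block diagonal over the cosets of $\Gamma$, and each block is a principal submatrix of $(R(x-x'))_{x,x'\in\Gamma}$. On $\Gamma$, the function $R$ is the average of $\varphi(Q)$ distinct characters. The nonzero eigenvalues of the last matrix therefore equal $Q/\varphi(Q)$. By Mertens' theorem,
$$\|G_1\|_{\rm op}\le\prod_{\ell\le s,\ \ell\text{ prime}}(1-1/\ell)^{-1}=O(\log2s).$$
Consequently
$$\sum_{\Delta\in E}|\hat\alpha(\Delta)|^2\le C\log(2s)\,\|\alpha\|^2.\tag{7}$$

If $E=\operatorname{Spec}_L(\alpha)$ is non-empty, (7) gives $s\le CL\log2s$. Hence $s=O(L^2)$ and $\log2s=O(\log2L)$. Both bounds of the lemma follow. □

### A.3 Theorem 3 for arbitrary moduli

Apply Lemma 2(i) to $(\omega^{tf})_{t\in\mathbb Z_m^\times}$, and define $\kappa$ and $w$ as in Section 3 with averages over units. Equation (4) still holds. Let $E(a,a')$ be the set $\operatorname{Spec}_{4r}$ of the function $t\mapsto K_t(a,a')$.

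Draw $a'$ from $\nu$ and set $h=f(a',\cdot)$. For each $a$, give $g(a)$ the value $\Delta\in E(a,a')$ with probability at least
$$\frac{|\kappa(a,a',\Delta)|^2}{C\log(8r)\,w(a,a')}.$$
This is possible because these numbers sum to at most one by Lemma 5.

Fix $(a,b)$. The terms in the first sum of (4) with $f(a,b)-f(a',b)\notin E(a,a')$ have total absolute value at most
$$\sum_{a'}\nu(a')\sqrt{w(a,a')/(4r)}\le\tfrac12.$$
The remaining terms therefore have total absolute value at least $\frac12$. Cauchy–Schwarz over these terms bounds the success probability below by $1/(4Cr\log8r)$. □

### A.4 Theorem 6

By (3) and Lemma 2(ii), write $\omega^{tf(a,b)}=y_{t,b}^\dagger x_{t,a}$ in $\mathbb C^r$, with $\|x_{t,a}\|^2\le r$ and $\|y_{t,b}\|=1$.

*Choosing pivot rows.* For a sequence $a_1,\dots,a_n$, with repetitions allowed, put
$$\Sigma_t=\tfrac14I+\sum_{i\le n}x_{t,a_i}x_{t,a_i}^\dagger,\qquad\lambda_t(a)=x_{t,a}^\dagger\Sigma_t^{-1}x_{t,a}.$$
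Start with the empty sequence. While some $a$ has $\lambda_t(a)>1$ for more than half of the units $t$, append that $a$.

Appending $a$ multiplies $\det\Sigma_t$ by $1+\lambda_t(a)$. Each step thus raises $\mathbb E_t\log\det(4\Sigma_t)$, which starts at zero, by at least $\frac12\log2$. After $n$ steps $\operatorname{tr}(4\Sigma_t)\le r(1+4n)$, so the arithmetic–geometric mean inequality gives
$$\tfrac n2\log2\le r\log(1+4n).$$
The process therefore stops with $n=O(r\log2r)$.

*Expanding a row.* Fix $a$ and call $t$ good if $\lambda_t(a)\le1$. At least half of the units are good. For good $t$ put $z_t=\Sigma_t^{-1}x_{t,a}$ and $\alpha_{a,i}(t)=x_{t,a_i}^\dagger z_t$. For other $t$ put $\alpha_{a,i}(t)=0$. For good $t$,
$$x_{t,a}=\tfrac14z_t+\sum_i\alpha_{a,i}(t)\,x_{t,a_i},\qquad\tfrac14\|z_t\|^2+\sum_i|\alpha_{a,i}(t)|^2=\lambda_t(a)\le1.$$
In particular $\|z_t/4\|\le\frac12$.

Fix $b$ and let $\Delta_i=f(a,b)-f(a_i,b)$. Apply $y_{t,b}^\dagger$ to the expansion and multiply by $\omega^{-tf(a,b)}$. For good $t$ this gives
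$$\operatorname{Re}\sum_i\alpha_{a,i}(t)\,\omega^{-t\Delta_i}\ge\tfrac12.$$
Averaging over $t$ yields $\sum_i|\hat\alpha_{a,i}(\Delta_i)|\ge\frac14$, and in particular $n\ge1$. Also $\sum_i\|\alpha_{a,i}\|\le\sqrt n$. Hence some $i$ with $\alpha_{a,i}\ne0$ satisfies $|\hat\alpha_{a,i}(\Delta_i)|\ge\|\alpha_{a,i}\|/(4\sqrt n)$. For this $i$,
$$f(a,b)\in f(a_i,b)+\operatorname{Spec}_{16n}(\alpha_{a,i}).$$

*Forming the list.* These spectra do not depend on $b$, and by Lemma 5 each has $O(n\log2n)$ elements. Let $g_{i,l}(a)$ be the $l$-th element of $\operatorname{Spec}_{16n}(\alpha_{a,i})$ in any ordering, or zero if there is no such element. The additions $g_{i,l}(a)+f(a_i,b)$ cover $f$. Their number is $O(n^2\log2n)=O(r^2\log^32r)$. □

### A.5 Theorem 7

A tree of depth $D$ with additive leaves writes $\omega^f$ as a sum of at most $2^D$ rank-one matrices. This proves the lower bound. The upper bound starts from one large rectangle.

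**Lemma A.1.** *If $f$ has rank $r$ and $\tau$ is a product probability distribution on $A\times B$, then some additive rectangle has $\tau$-measure at least $\delta=2^{-C\sqrt r\log2r}$.*

*Proof.* By Theorem 3, some addition agrees with $f$ on a set of measure at least $\beta=c/(r\log2r)$. Subtract it from $f$, so that $Z=\{f=0\}$ has $\tau(Z)\ge\beta$.

Apply Lemma 2(i) to the conjugates of the new target and average over $t$:
$$R(f(a,b))=\mathbb E_t\sum_{a'}\nu(a')K_t(a,a')\,\omega^{tf(a',b)}.$$
The left side is real. Taking real parts expresses it as a real inner product of a vector of norm at most $\sqrt r$, depending on $a$, with a unit vector depending on $b$. After rescaling and adding one coordinate, we obtain real unit vectors with
$$\langle u_a,v_b\rangle=R(f(a,b))/\sqrt r.$$
By (6), this equals $1/\sqrt r$ on $Z$ and is at most $1/(2\sqrt r)$ elsewhere.

A standard Gaussian vector has positive inner product with both $u_a$ and $v_b$ with probability $\frac14+\frac1{2\pi}\arcsin\langle u_a,v_b\rangle$. Let $q_1$ and $q_0$ be the values of this expression at $1/\sqrt r$ and $1/(2\sqrt r)$. Then $\frac14\le q_1\le\frac12$ and $q_1-q_0\ge1/(4\pi\sqrt r)$, so $q_0/q_1\le1-1/(2\pi\sqrt r)$.

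Put $\varepsilon=1/(4r+4)$ and $T=\lceil2\pi\sqrt r\log(2/(\beta\varepsilon))\rceil$. Draw $T$ independent Gaussian vectors. Let $\mathcal Q$ be the rectangle of rows and columns whose vectors have positive inner product with all of them. Then
$$\mathbb E\big[\tau(\mathcal Q\cap Z)-\varepsilon^{-1}\tau(\mathcal Q\setminus Z)\big]\ge\beta q_1^T-\varepsilon^{-1}q_0^T\ge\tfrac12\beta\,4^{-T}.$$
Fix a rectangle attaining at least this value. It has measure at least $\frac12\beta4^{-T}$, and $f\ne0$ on at most an $\varepsilon$ fraction of it.

On $\mathcal Q$ the matrix $\omega^f-1$ has rank at most $r+1$. Keep the rows whose support has conditional measure at most $2\varepsilon$. By Markov's inequality they carry at least half of the row measure. At most $r+1$ of them span all the kept rows, so the union of all their supports has conditional measure at most $2\varepsilon(r+1)=\frac12$. Deleting these columns leaves a rectangle on which $f=0$, of measure at least $\frac18\beta4^{-T}$. □

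*Halving the rank.* Let $r\ge2$ and write $\omega^{f(a,b)}=y_b^\dagger x_a$ in $\mathbb C^r$. Call a subspace *small* if its dimension is at most $\lceil r/2\rceil$.

For a non-empty additive rectangle, the span of its $x_a$ and the span of its $y_b$ pair with rank one. Their dimensions therefore sum to at most $r+1$, and one of them is small. It follows that at least one of $A$ and $B$ has the following property: every probability distribution on it gives mass at least $\delta$ to the vectors in some small subspace. Otherwise the product of two counterexamples would contradict Lemma A.1.

Suppose $A$ has this property, the other case being symmetric. Only the finitely many small subspaces spanned by vectors $x_a$ matter. By the minimax theorem, there is a distribution on them under which each $x_a$ is contained in the chosen subspace with probability at least $\delta$.

The sets $\{U:x_a\in U\}$, for $a\in A$, form a family of VC dimension at most $r$. Indeed, if $U_1,\dots,U_n$ are shattered, then
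$$\mathbb C^r\supsetneq U_1\supsetneq U_1\cap U_2\supsetneq\dots\supsetneq U_1\cap\dots\cap U_n,$$
so $n\le r$.

The ε-net theorem (Haussler and Welzl, 1987) states that, for a family of VC dimension at most $r$ in a finite probability space, some $O((r/\delta)\log(2r/\delta))$ points meet every member of probability at least $\delta$. Hence this many small subspaces together contain all the $x_a$. Naming one that contains $x_a$ takes $O(\sqrt r\log2r)$ questions about $a$. The task restricted to any answer has rank at most $\lceil r/2\rceil\le2r/3$.

Repeat until the rank is one. The rank bounds decrease geometrically, so the total number of questions is $O(\s\sqrt r\log2r)$. □

### A.6 Theorem 9

We use two published facts.

- The common zero set in $\mathbb C^n$ of any family of polynomials of degree at most $e\ge1$ has at most $e^n$ irreducible components (Heintz and Schnorr, 1980).
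- If $X$ and $Y$ are irreducible complex varieties, every nowhere-vanishing regular function on $X\times Y$ is a product of a function on $X$ and a function on $Y$ (Rosenlicht, 1961).

Let $\bar P$ be $P$ with conjugated coefficients. For $\xi=(x,x')$ and $\eta=(y,y')$ in $\mathbb C^{2d}$ put
$$\Phi(\xi,\eta)=P(x,y)\,\bar P(x',y')-1.$$
Let $\xi_a=(e_1(a),\overline{e_1(a)})$ and $\eta_b=(e_2(b),\overline{e_2(b)})$. The hypothesis $|\hat y|=1$ says that $\Phi(\xi_a,\eta_b)=0$. Define
$$Y=\{\eta:\Phi(\xi_a,\eta)=0\text{ for all }a\},\qquad X=\{\xi:\Phi(\xi,\eta)=0\text{ for all }\eta\in Y\}.$$
Then $\xi_a\in X$ and $\eta_b\in Y$.

Both sets are cut out by polynomials of degree at most $2k$, so each has at most $(2k)^{2d}$ irreducible components. The function $P(x,y)$ does not vanish on $X\times Y$, so it factorises on each product of components. Assigning each $\xi_a$ and each $\eta_b$ to a component containing it gives the required partitions.

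Now let $d=1$. The equations defining $X$ have bidegree at most $(k,k)$. If $X$ is finite, they have no common factor, so two suitable linear combinations of them are coprime. Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ then gives $|X|\le2k^2$. Distinct rows have distinct points $\xi_a$, so the hypothesis forces $X$ to be infinite. The same argument shows that $Y$ is infinite.

The involution $\iota(x,x')=(\overline{x'},\overline x)$ fixes every $\xi_a$ and satisfies $\Phi(\iota\xi,\iota\eta)=\overline{\Phi(\xi,\eta)}$. It therefore preserves $Y$, and hence $X$. Consequently each of $X$ and $Y$ has a component on which the first coordinate takes infinitely many values.

Since $P$ factorises on the product of these two components, the identity
$$P(x,y)P(\tilde x,\tilde y)=P(x,\tilde y)P(\tilde x,y)$$
holds with each variable ranging over an infinite subset of $\mathbb C$. It is thus a polynomial identity, and $\hat y$ has rank one. □

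### A.7 Theorem 11

*Upper bound.* Clearly $N(2)=1$. Let $n\ge3$, and let $\mathcal S$ be any finite set of pairwise non-proportional, non-degenerate solutions of (5). Choose $m\ge2$ so that each of them has the form $\zeta_i=\omega^{e_i}$.

Choose a $\mathbb Q(\omega)$-linear map $\lambda$ from the $\mathbb Q(\omega)$-span of the $c_i$ to $\mathbb Q(\omega)$, with $\lambda(c_1)\ne0$. Let $u(t)\in\mathbb C^n$ be the nonzero vector $(\sigma_t\lambda(c_i))_i$ rescaled to unit length. Applying $\lambda$ and then $\sigma_t$ to (5) shows that every solution in $\mathcal S$ satisfies
$$\sum_iu_i(t)\,\omega^{te_i}=0.$$
Put $\alpha_{ij}(t)=u_i(t)\overline{u_j(t)}$. Taking the squared modulus and averaging over $t$ gives
$$\sum_{i\ne j}\hat\alpha_{ij}(e_j-e_i)=-1,\qquad\sum_{i\ne j}\|\alpha_{ij}\|^2\le1.\tag{8}$$

For $i\ne j$, give the triple $(i,j,\Delta)$ weight $|\hat\alpha_{ij}(\Delta)|^2$ if $\Delta\in\operatorname{Spec}_{4n^2}(\alpha_{ij})$, and weight zero otherwise. By Lemma 5 and (8), the total weight is at most $C\log(8n^2)$.

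Fix a solution in $\mathcal S$. The terms of the first sum in (8) that lie outside these spectra have total absolute value at most $\sum_{i\ne j}\|\alpha_{ij}\|/(2n)\le\frac12$. The other terms have total absolute value at least $\frac12$. By Cauchy–Schwarz, the triples $(i,j,e_j-e_i)$ satisfied by this solution have total weight at least $1/(4n^2)$.

On the other hand, each triple $(i,j,\Delta)$ is satisfied by at most $N(n-1)$ members of $\mathcal S$. To see this, substitute $\zeta_j=\omega^\Delta\zeta_i$ in the original equation (5). This merges two terms into one with coefficient $c_i+\omega^\Delta c_j$. If that coefficient is zero, no non-degenerate solution satisfies the triple. Otherwise the solutions satisfying it map injectively to pairwise non-proportional, non-degenerate solutions of an equation with $n-1$ terms.

Counting weighted pairs of a solution and a triple that it satisfies gives
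$$\frac{|\mathcal S|}{4n^2}\le C\log(8n^2)\,N(n-1).$$
The bound does not depend on $\mathcal S$ or $m$. Hence $N(n)\le C'n^2\log n\cdot N(n-1)$, and induction gives the stated upper bound.

*Lower bound.* Let $\ell$ be the largest prime at most $n$, so that $\ell=(1-o(1))n$ by the prime number theorem. Take $\ell-1$ coefficients equal to $1$, and the remaining $n-\ell+1$ coefficients equal to $1/(n-\ell+1)$. Set the variables in the second group equal to $1$, and assign the primitive $\ell$-th roots of unity to the first group in any order.

This gives $(\ell-1)!$ pairwise non-proportional solutions. A rational combination of the $\ell$-th roots of unity vanishes only when all its coefficients are equal, so each of these solutions is non-degenerate. Therefore
$$\log N(n)\ge\log(\ell-1)!=(1-o(1))\,n\log n.\qquad\square$$
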